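# Admissible minimax estimation of powers of order restricted standard deviations of several normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a nonzero power of one standard deviation among $m$ normal populations whose means are unknown and whose variances obey an arbitrary partial order. The loss is scale invariant and bowl-shaped, and need not be convex. We obtain a class of estimators that use the smaller and the larger variances at the same time, and whose risk never exceeds that of the best affine equivariant estimator (BAEE). Our main result is that an explicit generalized Bayes member of this class dominates the BAEE, is minimax, and is admissible among all estimators. For two populations, the boundary estimators of Mondal and Patra (2024) are shown to be admissible among estimators based on the sums of squares, but inadmissible in the full problem.

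**Keywords:** Admissibility; Blyth's method; Bowl-shaped loss; Generalized Bayes; Minimaxity; Partial order.

## 1. Introduction

When several instruments are compared, one often knows that some are at least as precise as certain others, while the remaining pairs cannot be ranked. Such knowledge is a partial order on the variances. It is well known that order information can be used to improve the usual estimators; see van Eeden (2006). Much less is known about improvements that cannot themselves be improved.

For a single normal population, Stein (1964) showed that the BAEE of the variance is inadmissible. Brewster and Zidek (1974) found a generalized Bayes improvement, and Proskin (1985) proved that it is admissible. Kubokawa and Saleh (1994) applied the integral expression of risk difference (IERD) of Kubokawa (1994a) to the smallest of several scale parameters. Garg and Misra (2023) treated both components of a bivariate model. Oono and Shinozaki (2006) obtained improved isotonic estimators of normal variances for various orders, under entropy and squared error loss. For two ordered normal *means* with known variances, Cohen and Sackrowitz (1970) showed that the flat-prior estimator of the larger mean is admissible and minimax. Kumar and Sharma (1989) showed that its minimaxity fails for three means.

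The closest work is that of Mondal and Patra (2024). For two normal populations with $\sigma_1\le\sigma_2$, a power $k>0$ and a convex bowl-shaped loss, they found classes of estimators dominating the BAEE of $\sigma_i^k$ (their Theorems 2.3 and 3.3). They also identified the boundary members as generalized Bayes. Bajpai and Patra (2026) and Mondal (2026) gave dominance results of this kind for two scale mixtures of normal distributions and for two exponential distributions. We know of no earlier explicit estimator of an ordered variance, with unknown means, that has been shown both to dominate the BAEE and to be admissible, even for two populations and quadratic loss.

Let
$$X_i\sim N(\mu_i,\sigma_i^2/p_i),\qquad S_i\sim\sigma_i^2\chi^2_{p_i-1},\qquad i=1,\dots,m,$$
be independent, with $m\ge1$ and $p_i\ge3$. For a strict partial order $\prec$ on $\{1,\dots,m\}$, the parameter space is
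$$\Theta=\{\theta=(\mu,\sigma)\in\mathbb R^m\times(0,\infty)^m:\ \sigma_i\le\sigma_l\text{ whenever }i\prec l\}.$$
Fix an index $j$ and a real $k\ne0$. An estimator $\delta>0$ of $\sigma_j^k$ has risk $R(\theta,\delta)=E_\theta L(\delta/\sigma_j^k)$. Write
$$\lambda_i=\sigma_i^{-2},\quad\lambda=\lambda_j,\quad\alpha=\frac{p_j-1}2,\quad T_0=\frac{S_j}2,\quad\ell(y)=L(e^{ky/2}),\quad f_s(y)=\frac{e^{sy-e^y}}{\Gamma(s)}.$$
The variable $Y=\log(\lambda T_0)$ has density $f_\alpha$. An affine equivariant estimator has the form $(e^cT_0)^{k/2}$ and the constant risk $r(c)=E\ell(c+Y)$. Throughout, we impose two conditions on the loss.

- **(L1)** $L$ is locally absolutely continuous on $(0,\infty)$, $L(1)=0$, and $(t-1)L'(t)>0$ almost everywhere.
- **(L2)** $r$ attains its minimum $R_0$ at some $c_0$, and $E[\ell(c_1+Y)(1+e^{-\varepsilon Y})]<\infty$ for some $c_1>c_0$ and $\varepsilon\in(0,\alpha)$.

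The BAEE is then $\delta_0=(e^{c_0}T_0)^{k/2}$.

**Example 1.1.** Let $k>0$. Both conditions hold for the quadratic loss $L_1(t)=(t-1)^2$ and the entropy loss $L_2(t)=t-\log t-1$. They hold for the symmetric loss $L_3(t)=t+t^{-1}-2$ if $k<p_j-1$. They hold for the Linex loss $L_4(t)=e^{\varrho(t-1)}-\varrho(t-1)-1$, $\varrho\ne0$, if $\varrho<0$ or $k\le2$. Thus these four losses are covered whenever the BAEE has finite risk.

Our contributions are the following.

1. For every partial order and every $j$, we give a two-sided class of estimators with risk at most $R_0$ (Theorem 2.3). It contains the two classes of Mondal and Patra, and it requires neither convexity of $L$ nor $k>0$.
2. We prove that an explicit member $\delta^*$ of this class is minimax and admissible among all estimators (Theorem 3.1). This is the main result. The estimator dominates the BAEE. If $j$ is not minimal, its risk is strictly smaller at every parameter point.
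3. For two populations, we determine the admissibility status of the boundary estimators of Mondal and Patra and give explicit estimators that dominate them (Section 4).

Section 2 contains the dominance results and the prior. Section 3 proves admissibility and minimaxity, and Section 4 treats two populations. The analytic lemmas are proved in the Appendix.

## 2. Improved estimation of $\sigma_j^k$ under a partial order

Put $I_-=\{i:i\prec j\}$ and $I_+=\{i:j\prec i\}$. Among the indices not comparable with $j$, let $I_1$ consist of those that precede some element of $I_+$, and let $I_2$ consist of the rest. Define
$$T_-=\frac12\sum_{i\in I_-}S_i,\qquad a=\frac12\sum_{i\in I_-}(p_i-1).$$
We treat two choices of an upper statistic together:
$$\text{(A)}\qquad T_+=\frac12\sum_{i\in I_+\cup I_1}S_i+\frac12\sum_{i\in I_+\cup\{j\}}p_iX_i^2,\qquad b=\frac12\Big(1+\sum_{i\in I_+}p_i\Big);$$
$$\text{(B)}\qquad T_+=\frac12\sum_{i\in I_+\cup I_1}S_i,\qquad b=\frac12\sum_{i\in I_+}(p_i-1).$$
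Under (B) we assume $a+b>0$. The indices in $I_1$ contribute to $T_+$ but not to $b$. Since $p_i\ge3$, either $a=0$ or $a\ge1$, and $b\ge1$ whenever $I_1\neq\emptyset$.

Let $G_s$ be the gamma distribution function with shape $s$ and scale one, and let $\bar G_s=1-G_s$. If $a=0$ we set $T_-=0$, and if $b=0$ we set $T_+=\infty$. The corresponding factor $\bar G_a$ or $G_b$ is then read as $1$, and the corresponding argument below is fixed at $w=0$ or $u=\infty$. We study the estimators
$$\delta_\varphi=\big(e^{\varphi(W,U)}T_0\big)^{k/2},\qquad W=T_-/T_0,\quad U=T_+/T_0 .$$

We shall often use the following standard sign argument. Suppose that $g>0$, that $\int\ell'(c+y)g(y)\,dy=0$ with absolute convergence, and that $q$ is nondecreasing. Since $y\ell'(y)>0$ almost everywhere,
$$\int\ell'(c+y)g(y)q(y)\,dy=\int\ell'(c+y)g(y)\{q(y)-q(-c)\}\,dy\ \ge0. \tag{2.1}$$
The inequality is reversed for nonincreasing $q$. It is strict unless $q$ is constant.

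**Lemma 2.1.** *Let $\theta\in\Theta$, and let $F_\pm$ be the distribution function of $\lambda T_\pm$. If $a>0$, then $\bar F_-/\bar G_a$ is nonincreasing. If $b>0$, then $F_+/G_b$ is nondecreasing.*

**Proof.** Suppose that independent variables have densities $q_iG'_{s_i}$, and put $s=\sum s_i$. Their sum has density $G_s'(t)\,E\prod q_i(tD_i)$, where $D$ is Dirichlet with parameters $s_i$. If all $q_i$ are nondecreasing, so is the last expectation, and hence so is $F/G_s$, where $F$ is the distribution function of the sum. If all $q_i$ are nonincreasing, so is $\bar F/\bar G_s$.

For $\lambda S_i/2$ we have $q_i(t)\propto e^{(1-\lambda_i/\lambda)t}$. For $\lambda p_iX_i^2/2$ we have $s_i=1/2$, and $q_i$ has an additional factor $\cosh(C\sqrt t)$. This proves the lemma when $I_1=\emptyset$.

Adding an independent nonnegative variable preserves the monotonicity of $F/G_b$. Indeed, for $x>h\ge0$,
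$$\frac{F(x-h)}{G_b(x)}=\frac{F(x-h)}{G_b(x-h)}\cdot\frac{G_b(x-h)}{G_b(x)},$$
and $G_b$ is log-concave by Lemma 6.1. ∎

The next lemma is proved in the Appendix.

**Lemma 2.2.** *For $0\le w<\infty$ and $0<u\le\infty$, the function*
$$c\mapsto\int\ell(c+y)f_\alpha(y)\bar G_a(we^y)G_b(ue^y)\,dy \tag{2.2}$$
*has a unique minimizer $\varphi^*(w,u)$. It satisfies*
$$\int\ell'(\varphi^*(w,u)+y)f_\alpha(y)\bar G_a(we^y)G_b(ue^y)\,dy=0, \tag{2.3}$$
*with absolute convergence. The function $\varphi^*$ is continuous and strictly increasing in each argument, and $\varphi^*(0,\infty)=c_0$.*

The following proof is a level-set form of the IERD method. It treats upward and downward corrections separately, as is done for a parameter in a known interval by Kubokawa (2005) and Marchand and Strawderman (2005). Here both bounds are unknown parameters.

**Theorem 2.3.** *Suppose that $\varphi$ is nondecreasing in each argument and that*
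$$\varphi^*(0,u)\le\varphi(w,u)\le\varphi^*(w,\infty)\qquad\text{for all }w,u.$$
*Then $R(\theta,\delta_\varphi)\le R_0$ for all $\theta\in\Theta$.*

**Proof.** Writing $\varphi=\varphi(W,U)$, we have
$$R(\theta,\delta_\varphi)-R_0=\int_{c_0}^\infty E[\ell'(c+Y);\varphi>c]\,dc-\int_{-\infty}^{c_0}E[\ell'(c+Y);\varphi<c]\,dc. \tag{2.4}$$
The order of integration may be changed because, for fixed data, the negative contributions to the right side total at most $\ell(c_0+Y)$, which is integrable.

Fix $c>c_0$ such that $\varphi$ exceeds $c$ somewhere. Then $a>0$, and $c=\varphi^*(w_c,\infty)$ for some $w_c\in(0,\infty)$. For fixed $T_+$, put
$$t(y)=\inf\{w:\varphi(w,\lambda T_+e^{-y})>c\}\in[w_c,\infty].$$
This function is nondecreasing in $y$. Since $T_-,T_0,T_+$ are independent,
$$q(y):=\frac{P(\varphi>c\mid Y=y)}{\bar G_a(w_ce^y)}=E\left[\frac{\bar F_-(t(y)e^y)}{\bar G_a(t(y)e^y)}\cdot\frac{\bar G_a(t(y)e^y)}{\bar G_a(w_ce^y)}\right],$$
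where the product is zero if $t(y)=\infty$. By Lemmas 2.1 and 6.1, both factors are nonincreasing in $y$ and in $t\ge w_c$. Hence $q$ is nonincreasing. Now (2.3) at $(w_c,\infty)$ and (2.1) give $E[\ell'(c+Y);\varphi>c]\le0$.

Next fix $c<c_0$ such that $\varphi$ is below $c$ somewhere. Then $b>0$, and $c=\varphi^*(0,u_c)$ for some $u_c\in(0,\infty)$. For fixed $T_-$, put
$$t(y)=\sup\{u:\varphi(\lambda T_-e^{-y},u)<c\}\in[0,u_c].$$
This function is again nondecreasing in $y$, and
$$q(y):=\frac{P(\varphi<c\mid Y=y)}{G_b(u_ce^y)}=E\left[\frac{F_+(t(y)e^y)}{G_b(t(y)e^y)}\cdot\frac{G_b(t(y)e^y)}{G_b(u_ce^y)}\right],$$
where the product is zero if $t(y)=0$. Both factors are nondecreasing in $y$ and in $t\le u_c$. Hence (2.3) at $(0,u_c)$ and (2.1) give $E[\ell'(c+Y);\varphi<c]\ge0$. The theorem follows from (2.4). ∎

We denote $\delta_{\varphi^*}$ by $\delta^*$ under choice (A) and by $\delta^\circ$ under choice (B).

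**Corollary 2.4.** *Both $\delta^*$ and $\delta^\circ$ dominate the BAEE. Moreover, $R(\theta,\delta^*)<R_0$ whenever $\mu_j\ne0$. If $I_-\ne\emptyset$, this strict inequality holds for every $\theta\in\Theta$.*

**Proof.** Theorem 2.3 applies by Lemma 2.2. The inequality is strict if $q$ is nonconstant for an interval of levels $c$.

Let $a,b>0$ and $c=\varphi^*(w_c,\infty)$ with $0<w_c<\infty$. Then $t(y)>w_c$ and $\bar F_-\le\bar G_a$, so $q(y)<1$ for all $y$. On the other hand, $q(y)\to1$ as $y\to-\infty$. Thus $q$ is nonconstant for every $\theta$.

If $a=0$, then $q(y)=F_+(u_ce^y)/G_b(u_ce^y)$, which is constant only if $F_+=G_b$. If $b=0$, then $q$ is constant only if $F_-=G_a$. These equalities fail when the relevant variances differ. Under (A), the first also fails when $\mu_j\ne0$. ∎

**Example 2.1.** Put
$$J(s)=\int_0^\infty x^{\alpha+s-1}e^{-xT_0}\,\bar G_a(xT_-)\,G_b(xT_+)\,dx .$$
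Under $L_1$, $L_2$ and $L_3$, the estimator $\delta_{\varphi^*}$ equals, respectively,
$$\frac{J(k/2)}{J(k)},\qquad\frac{J(0)}{J(k/2)},\qquad\sqrt{\frac{J(-k/2)}{J(k/2)}}.$$
Under $L_4$ it is the root $\delta$ of
$$\int_0^\infty x^{\alpha+k/2-1}e^{\varrho\delta x^{k/2}-xT_0}\,\bar G_a(xT_-)G_b(xT_+)\,dx=e^\varrho J(k/2).$$

### 2.1. Generalized Bayes estimator of $\sigma_j^k$

The estimator $\delta^*$ ignores part of the data. We therefore need priors under which that part is uninformative and which can still be made proper. Normal priors on the means go back to Brewster and Zidek (1974) in this problem. Adding a constant to a precision in order to remove nuisance parameters is a device used for tests by Kiefer and Schwartz (1965).

Let $\pi$ be a measure on $\{\zeta_+<\zeta<\zeta_-\}\subset\mathbb R^3$, and put $\lambda_\pm=e^{\zeta_\pm}$. The coordinate $\zeta_-$ and the factors belonging to it are omitted if $a=0$, and likewise for $\zeta_+$ if $b=0$. Give the triple the measure
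$$\Big(\frac{\lambda_-}{1+\lambda_-}\Big)^a(1+\lambda_+)^{-a_1}\,d\pi,\qquad a_1=\frac12\sum_{i\in I_1}(p_i-1). \tag{2.5}$$
Given the triple, set
$$\lambda_i=\begin{cases}1+\lambda_-,&i\in I_-,\\ e^\zeta,&i=j,\\ \lambda_+,&i\in I_+,\\ 1+\lambda_+,&i\in I_1,\\ 1,&i\in I_2,\end{cases}\qquad\quad
\sqrt{p_i}\,\mu_i\sim\begin{cases}N(0,\lambda_+^{-1}-\sigma_i^2),&i\in I_+\cup\{j\},\\ N(0,1-\sigma_i^2),&\text{otherwise,}\end{cases}$$
with the means independent. All these variances are nonnegative.

The resulting prior $\Pi$ is carried by $\Theta$. Indeed, the indices in $I_-$ have the largest precision. Successors of elements of $I_+\cup\{j\}$ lie in $I_+$. Successors of elements of $I_1$ lie in $I_1\cup I_2\cup I_+$, and those of elements of $I_2$ lie in $I_2$. Also, $\Pi$ is finite whenever $\pi$ is finite, since the weight in (2.5) is at most one.

Write $t=(t_-,t_0,t_+)=(\log T_-,\log T_0,\log T_+)$, with the same omissions.

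**Lemma 2.5.** *Under (A) there is a measure $\nu$ on the sample space, not depending on $\pi$ and equivalent to Lebesgue measure, such that the joint measure of the triple and the data is*
$$f_a(\zeta_-+t_-)\,f_\alpha(\zeta+t_0)\,f_b(\zeta_++t_+)\,d\pi\,d\nu. \tag{2.6}$$
*The image of $\nu$ under $t$ has a bounded Lebesgue density. Under (B) the same holds for the data $(S_1,\dots,S_m)$.*

**Proof.** Integrate out the means. Then $\sqrt{p_i}X_i$ is $N(0,1/\lambda_+)$ for $i\in I_+\cup\{j\}$ and $N(0,1)$ otherwise. Multiplying the densities of all observations by (2.5) gives (2.6) with
$$d\nu\propto T_-^{-a}T_0^{-\alpha}T_+^{-b}\prod_iS_i^{(p_i-3)/2}\exp\Big\{-\frac12\sum_{i\in I_-\cup I_1\cup I_2}(S_i+p_iX_i^2)\Big\}\,dX\,dS .$$
By Dirichlet's integral, the density of $t$ is proportional to
$$e^{-T_-}E\big[(1-V/T_+)^{b-1};V<T_+\big],$$
where $V\sim G_{a_1}$, and $V=0$ if $I_1=\emptyset$. This is at most one, because $b\ge1$ when $I_1\ne\emptyset$. For (B), delete the variables $X_i$ from the calculation. ∎

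Take $\pi$ to be Lebesgue measure. Integrating (2.6) over $\zeta_->\zeta$ and $\zeta_+<\zeta$ gives $f_\alpha(\zeta+t_0)\bar G_a(\lambda T_-)G_b(\lambda T_+)$. The posterior risk is therefore proportional to (2.2) at $(W,U)$. Thus $\delta^*$ is the unique generalized Bayes estimator, and so is $\delta^\circ$ when only the sums of squares are observed.

### 2.2. Improved estimation of $\sigma_j^k$ when the means are restricted

Mondal and Patra give truncated estimators for nonnegative means and for ordered means. Theorem 2.3 provides a whole class for each restriction.

**Corollary 2.6.** *Modify the sums in (B) as follows, raising $a$ or $b$ by $1/2$ for each term added to $T_-$ or $T_+$. The convention for $b=0$ is applied afterwards. Then Theorem 2.3 holds on the restricted parameter space.*

1. *Suppose that all $\mu_i\ge0$. Add $p_iX_i^2/2$ to $T_+$ for each $i\in I_+\cup\{j\}$ with $X_i>0$. If $I_-\ne\emptyset$, add $p_iX_i^2/2$ to $T_-$ for each $i\in I_-\cup\{j\}$ with $X_i<0$.*
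2. *Suppose that $m=2$, $\sigma_1\le\sigma_2$ and $\mu_1\le\mu_2$, and put $Z=(X_2-X_1)(p_1^{-1}+p_2^{-1})^{-1/2}$. Add $Z^2/2$ to $T_+$ if $j=1$ and $Z>0$, and to $T_-$ if $j=2$ and $Z<0$.*

**Proof.** Condition on the signs. If $Z$ is normal with a nonnegative mean and variance $\omega^2$, then given $\pm Z>0$ the variable $\lambda Z^2/2$ has density proportional to
$$G'_{1/2}(t)\exp\{(1-\sigma_j^2/\omega^2)t\pm C\sqrt t\},\qquad C\ge0.$$
Every term added to $T_+$ has $\omega\ge\sigma_j$, and every term added to $T_-$ has $\omega\le\sigma_j$. So Lemma 2.1 and the independence of $T_-,T_0,T_+$ hold conditionally, and the proof of Theorem 2.3 applies. ∎

## 3. Admissibility and minimaxity of the generalized Bayes estimator

**Theorem 3.1.** *Let the partial order, the index $j$ and the power $k\ne0$ be arbitrary, and assume (L1) and (L2).*

1. *The estimator $\delta^*$ is minimax and admissible on $\Theta$. In fact, any estimator, randomized or not, whose risk nowhere exceeds that of $\delta^*$ equals $\delta^*$ almost surely.*
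2. *The estimator $\delta^\circ$ is minimax. It is admissible, in the same sense, among estimators that depend only on $(S_1,\dots,S_m)$.*

We use the method of Blyth (1951), with a logarithmic cutoff of the kind familiar from two-dimensional location problems (James and Stein, 1961). Berger (1976) has related results for one coordinate of a location vector. Our prior has three free coordinates, but we cut off only the outer two, which confine the middle one. The cutoff then matters only when $t_0$ is near $t_-$ or $t_+$, so the Bayes regret is bounded by a two-dimensional integral.

First we normalize the kernel in (2.2). For $z=(\tau,v)\in K=[0,1]\times[0,\infty]$, put
$$g_z(x)=f_\alpha(x)h_z(x),\qquad h_z(x)=e^{\tau e^x}\bar G_a(\tau e^x)\,\frac{G_b(ve^x)}{G_b(v)}.$$
The last ratio is $e^{bx}$ at $v=0$ and $1$ at $v=\infty$. We restrict $K$ to $\tau=0$ if $a=0$, and to $v=\infty$ if $b=0$. With $\tau=w/(1+w)$, $v=u/(1+w)$ and $x=y+\log(1+w)$,
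$$f_\alpha(y)\bar G_a(we^y)G_b(ue^y)=(1-\tau)^\alpha G_b(v)\,g_z(x). \tag{3.1}$$
By Lemma 6.2, $\rho_z(c)=\int\ell(c+x)g_z(x)\,dx$ has a unique minimizer $\gamma(z)$. The following lemma is proved in the Appendix.

**Lemma 3.2.** *There is a constant $C$ with the following property. If $z\in K$, $\eta\ge0$, and a measurable $M\ge0$ satisfies $|M(x)-1|\le\eta e^{\varepsilon|x|}$, then for every $c$,*
$$\int\{\ell(\gamma(z)+x)-\ell(c+x)\}\,g_z(x)M(x)\,dx\le C\eta^2 .$$

**Proof of Theorem 3.1.** We treat (A) and (B) together. Constants $C$ do not depend on $n$ or on the data. Put $\beta=\min(\varepsilon/2,1/10)$, so that $4\beta$ is smaller than each nonzero number among $a,\alpha,b$.

*Step 1: the cutoff.* For $s\in\mathbb R^2$ let $|s|=|s_1|+|s_2|$, and define
$$H_n(s)=\exp\Big\{-\frac{\log^2(e+|s|)}n\Big\},\qquad\kappa(s)=\frac{2\log(e+|s|)}{e+|s|}.$$
Then $H_n\uparrow1$, and each $H_n$ decays faster than any power of $|s|$. We have $\kappa\le1$ and $\kappa(s+h)\le(1+|h|)\kappa(s)$. Hence
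$$|\log H_n(s+h)-\log H_n(s)|\le n^{-1}|h|\min\{1,(1+|h|)\kappa(s)\}.$$
For $n\ge2/\beta$ it follows that
$$|H_n(s+h)-H_n(s)|\le Cn^{-1}\kappa(s)H_n(s)e^{\beta|h|}. \tag{3.2}$$
Put $e_n(s)=n^{-2}\kappa(s)^2H_n(s)$. The substitution $x=\log(e+|s|)$ gives
$$\int_{\mathbb R^2}e_n(s)\,ds\le\frac{16}{n^2}\int_1^\infty x^2e^{-x^2/n}\,dx=O(n^{-1/2}). \tag{3.3}$$

On the ordered region, let $\pi_n$ have Lebesgue density $H_n(\zeta_-,\zeta_+)$ if $a,b>0$, density $H_n(\zeta,\zeta_+)$ if $a=0$, and density $H_n(\zeta_-,\zeta)$ if $b=0$. Each $\pi_n$ is finite, and so is the prior $\Pi_n$ built from it in Section 2.1.

Represent an action by $d=(2/k)\log\delta$, and let $d^*$ represent $\delta_{\varphi^*}$. Define
$$\Lambda_n(d,t)=\int\ell(d+\zeta)f_a(\zeta_-+t_-)f_\alpha(\zeta+t_0)f_b(\zeta_++t_+)\,d\pi_n .$$
We shall find functions $B_n\ge0$ such that
$$\Lambda_n(d^*,t)-\Lambda_n(d,t)\le B_n(t)\ \text{ for all }d,\qquad\int B_n(t)\,dt\to0. \tag{3.4}$$

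Put $T=T_0+T_-$, $\tau=T_-/T$, $v=T_+/T$ and $x=\zeta+\log T$. By (3.1),
$$\Lambda_n(d,t)=(1-\tau)^\alpha G_b(v)\int\ell(d-\log T+x)\,g_z(x)M_n(x)\,dx, \tag{3.5}$$
and $d^*-\log T=\gamma(z)$. Here $M_n(x)$ is the conditional mean of the cutoff given $\zeta$ and $t$, under the flat prior. In that conditional law, $\xi_-=\zeta_-+t_-$ and $\xi_+=\zeta_++t_+$ are independent variables with densities $f_a$ and $f_b$, conditioned on the event
$$A_x=\{\xi_->x+\log\tau,\ \ \xi_+<x+\log v\}.$$
In Steps 2 and 3, $E$ and $P$ refer to the unconditioned densities $f_a$ and $f_b$. For all real $l$,
$$E[e^{\beta|\xi_-|}\mid\xi_->l]\le C(1+e^{\beta l}),\qquad E[e^{\beta|\xi_+|}\mid\xi_+<l]\le C(1+e^{-\beta l}). \tag{3.6}$$
These bounds are immediate when the conditioning event has probability bounded away from zero. In the remaining ranges they follow from $\bar G_{a+\beta}(y)/\bar G_a(y)\le Cy^\beta$ for $y\ge1$ and $G_{b-\beta}(y)/G_b(y)\le Cy^{-\beta}$ for $y\le1$.

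*Step 2: proof of (3.4) when $a,b>0$.* Put $s=-(t_-,t_+)$ and $\xi=(\xi_-,\xi_+)$. Then $M_n(x)=E[H_n(s+\xi)\mid A_x]$. Let $\bar M_n=EH_n(s+\xi)$. By (3.2), $\bar M_n/H_n(s)\in[1/2,2]$ for large $n$, uniformly in $s$. With $\Psi=H_n(s+\xi)-H_n(s)$,
$$M_n(x)-\bar M_n=P(A_x^c)\,E[\Psi\mid A_x]-E[\Psi;A_x^c].$$
The indicator of $A_x^c$ is at most $\tau^\beta e^{\beta(x-\xi_-)}+v^{-\beta}e^{\beta(\xi_+-x)}$. Therefore
$$P(A_x^c)\le E[e^{\beta|\xi|};A_x^c]\le Ce^{\beta|x|}(\tau^\beta+v^{-\beta}).$$
By (3.6) and $\tau\le1$,
$$E[e^{\beta|\xi|}\mid A_x]\le C(1+e^{\beta x})(1+e^{-\beta x}v^{-\beta})\le Ce^{\beta|x|}(1+v^{-\beta}).$$
Combining these bounds with (3.2) gives
$$|M_n(x)/\bar M_n-1|\le Cn^{-1}\kappa(s)(\tau^\beta+v^{-\beta})(1+v^{-\beta})\,e^{2\beta|x|}.$$
Apply Lemma 3.2 to $M_n/\bar M_n$ in (3.5), and use $G_b(v)\le C\min(1,v^b)$. The inequality in (3.4) follows with
$$B_n(t)=Ce_n(s)(1-\tau)^\alpha\{\tau^{2\beta}+\omega(v)\},\qquad\omega(v)=\min(v^{b-4\beta},v^{-2\beta}).$$

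For fixed $t_-$ and $t_+$,
$$|dt_0|=\frac{|d\tau|}{\tau(1-\tau)}=\frac{|dv|}{v(1-\tau)}.$$
Thus $\int(1-\tau)^\alpha\tau^{2\beta}\,dt_0$ is a finite beta integral. Splitting the other term at $\tau=1/2$, we get
$$\int(1-\tau)^\alpha\omega(v)\,dt_0\le2\int_0^\infty\omega(v)\frac{dv}v+2\int_{1/2}^1(1-\tau)^{\alpha-1}d\tau<\infty .$$
Neither bound depends on $t_\pm$. Hence $\int B_n\,dt\le C\int e_n\,ds$, which tends to zero by (3.3).

*Step 3: proof of (3.4) in the other cases.* If $a=0$, put $s=-(t_0,t_+)$. The argument of the cutoff is $s+(x,\xi_+)$. By (3.2) and (3.6),
$$|M_n(x)/H_n(s)-1|\le Cn^{-1}\kappa(s)(1+v^{-\beta})e^{2\beta|x|}.$$
If $b=0$, put $s=-(t_-,t_0)$. The argument is $s+(\xi_-,x+\log(1-\tau))$, and
$$|M_n(x)/H_n(s)-1|\le Cn^{-1}\kappa(s)(1-\tau)^{-\beta}e^{2\beta|x|}.$$
Both $G_b(v)(1+v^{-\beta})^2$ and $(1-\tau)^{\alpha-2\beta}$ are bounded. So Lemma 3.2 allows $B_n=Ce_n(s)$ in each case. Now $t$ is two-dimensional, and (3.4) follows from (3.3).

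*Step 4: admissibility.* Suppose that $R(\theta,\delta)\le R(\theta,\delta_{\varphi^*})$ on $\Theta$, where under (B) the estimator $\delta$ depends only on the sums of squares. By Theorem 2.3, both estimators have finite integrated risk under $\Pi_n$. Let $\Lambda_n(\delta)$ be $\Lambda_n(d,t)$ at the action taken by $\delta$, averaged over any randomization. Lemma 2.5 and (3.4) give
$$\int\{\Lambda_n(\delta)-\Lambda_n(d^*,t)+B_n(t)\}\,d\nu\le\int B_n\,d\nu\le C\int B_n\,dt\to0,$$
and the integrand on the left is nonnegative.

By monotone convergence, $\Lambda_n$ increases to the corresponding function $\Lambda$ for the flat prior. Fatou's lemma yields
$$\int\{\Lambda(\delta)-\Lambda(d^*,t)\}\,d\nu\le0 .$$
Since $d^*$ is the unique minimizer of $\Lambda(\cdot,t)$, the estimator $\delta$ takes the action $d^*$ at $\nu$-almost every sample point. The measure $\nu$ is equivalent to Lebesgue measure, so $\delta=\delta_{\varphi^*}$ almost surely under every $\theta$.

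*Step 5: minimaxity.* It remains to show that the minimax risk is at least $R_0$. The argument is of a standard type; compare Marchand and Strawderman (2012). Let $\log\lambda$ be uniform on $[-n,n]$. Put $\lambda_i=e^{-n}$ on $I_+$ and $\lambda_i=e^n$ for all other $i\ne j$. Take $\mu_i=0$ for $i\ne j$, and $\sqrt{p_j}\mu_j\sim N(0,e^n-\sigma_j^2)$ given $\sigma_j$.

This prior is carried by $\Theta$, and under it the observations other than $S_j$ are independent of $(\lambda,S_j)$. Keeping only the sample points with $|t_0|\le n-N$, we see that the Bayes risk is at least
$$\Big(1-\frac Nn\Big)\inf_c\int_{-N}^N\ell(c+y)f_\alpha(y)\,dy .$$
Let $n\to\infty$ and then $N\to\infty$. By Lemma 6.2(iii), the limit is $R_0$. ∎

## 4. Improved estimation of $\sigma_1^k$ and $\sigma_2^k$ when $\sigma_1\le\sigma_2$

Let $m=2$, $1\prec2$ and $k>0$. Under (B), Theorem 2.3 gives the classes in Theorems 2.3 and 3.3 of Mondal and Patra (2024), and $\delta^\circ$ is their boundary estimator. By Theorem 3.1, no function of $(S_1,S_2)$ improves on it. We now show that the sample means do improve on it. The first part below uses the truncation of Stein (1964), and the second uses the double shrinkage idea of Kubokawa (1994b).

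Put $N=(p_1+p_2-2)/2$ and $Q=(S_1+S_2+p_1X_1^2+p_2X_2^2)/2$. For $j=1$, let $c(s)$ minimize $\int\ell(c+y)f_s(y)\,dy$. The numbers $c(N)$ and $c(N+1)$ are the values of $\gamma(0,0)$ under (B) and (A), respectively. By (2.1), $c(N+1)<c(N)<c_0$.

**Theorem 4.1.**

1. *Let $\delta=\phi(S_2/S_1)S_1^{k/2}$ be an estimator of $\sigma_1^k$ with finite risk and $\delta\ge(e^{c(N)}S_1/2)^{k/2}$. Then $\min\{\delta,(e^{c(N+1)}Q)^{k/2}\}$ has strictly smaller risk at every $\theta$.*
2. *Let $L$ be convex, and let $\delta$ be an estimator of $\sigma_2^k$ with finite risk and $\delta\ge\delta_0$. Let $\delta_1$ be the estimator $\delta^*$ computed from the second sample alone. Then $\delta-\delta_0+\delta_1$ dominates $\delta$.*

**Proof.** For part 1, condition on the proportions $(S_1,S_2,p_1X_1^2,p_2X_2^2)/(2Q)$. Then $\delta=(e^cQ)^{k/2}$ with $c$ fixed. By the densities in the proof of Lemma 2.1, $\log(\lambda_1Q)$ has conditional density $f_{N+1}q$ with $q$ nondecreasing. For $c>c(N+1)$, the ratio
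$$\frac{f_{N+1}(y-c)\,q(y-c)}{f_{N+1}(y-c(N+1))}$$
is strictly increasing in $y$. So, by (2.1), replacing such a $c$ by $c(N+1)$ strictly reduces the conditional risk. This happens with positive probability, because $c\ge c(N)+\log\{S_1/(2Q)\}$.

For part 2, note that $\delta_1\le\delta_0\le\delta$. Convexity gives
$$L\Big(\frac{\delta-\delta_0+\delta_1}{\sigma_2^k}\Big)-L\Big(\frac\delta{\sigma_2^k}\Big)\le L\Big(\frac{\delta_1}{\sigma_2^k}\Big)-L\Big(\frac{\delta_0}{\sigma_2^k}\Big).$$
Take expectations and apply Corollary 2.4 with $m=1$. ∎

**Corollary 4.2.** *For convex $L$, every member of the two classes of Mondal and Patra is inadmissible on $\Theta$. This includes their generalized Bayes boundary estimators.*

**Proof.** For $j=1$ the members satisfy $\varphi\ge\varphi^*(0,u)\ge c(N)$. For $j=2$ they satisfy $\varphi\ge c_0$. ∎

**Example 4.1.** Admissible minimax estimators for two populations are obtained by inserting the following values in Example 2.1.

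| Estimand | $2T_0$ | $2T_-$ | $2a$ | $2T_+$ | $2b$ |
|---|---|---|---|---|---|
| $\sigma_1^k$ | $S_1$ | $0$ | $0$ | $S_2+p_1X_1^2+p_2X_2^2$ | $p_2+1$ |
| $\sigma_2^k$ | $S_2$ | $S_1$ | $p_1-1$ | $p_2X_2^2$ | $1$ |

For instance, with $p_1=p_2=3$ and entropy loss, the estimators of $\sigma_1^2$ and $\sigma_2^2$ are
$$\Big(\frac2{S_1}+\frac4{S_1+S_2+3X_1^2+3X_2^2}\Big)^{-1}\quad\text{and}\quad\Big(\frac2{S_1+S_2}+\frac1{S_1+S_2+3X_2^2}\Big)^{-1}.$$

## 5. Conclusions

For any partial order on the variances of normal populations with unknown means, every nonzero power of every standard deviation has an explicit estimator that dominates the BAEE and is admissible and minimax. This holds for samples of size at least three and for all losses satisfying (L1) and (L2).

Two questions are not settled here. First, we do not claim that $\delta^*$ dominates $\delta^\circ$, and we have not found an explicit admissible estimator that does. Second, when the means are nonnegative or ordered, we have proved dominance over the BAEE but not admissibility, since the priors of Section 2.1 do not respect those restrictions.

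## 6. Appendix

**Lemma 6.1.** *Let $s>0$. The functions $\log G_s(e^y)$ and $\log\bar G_s(e^y)$ are strictly concave, and the slope of the first decreases from $s$ to $0$. Consequently $G_s$ is log-concave, and for $0<t<t'<\infty$ the ratios*
$$G_s(te^y)/G_s(t'e^y)\qquad\text{and}\qquad\bar G_s(te^y)/\bar G_s(t'e^y)$$
*are strictly increasing in $y$. One may also take $t'=\infty$ in the first ratio and $t=0$ in the second.*

**Proof.** All assertions follow from the identities
$$\frac{G_s(x)}{xG_s'(x)}=\int_0^1t^{s-1}e^{x(1-t)}dt,\qquad\frac{\bar G_s(x)}{xG_s'(x)}=\int_1^\infty t^{s-1}e^{-x(t-1)}dt .$$
The first integral increases strictly from $1/s$ to $\infty$, and the second decreases strictly. ∎

Let $g_z$ and $\rho_z$ be as in Section 3, and put $D_z(c)=\int\ell'(y)g_z(y-c)\,dy$.

**Lemma 6.2.**

(i) *On $K\times(-\infty,c_1)$, the functions $\rho_z(c)$, $\rho_z'(c)=D_z(c)$ and $\rho_z''(c)$ are continuous. The integral $\int(\ell+|\ell'|)(c+x)\,e^{\varepsilon|x|}g_z(x)\,dx$ is bounded on compact subsets.*

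(ii) *$\rho_z$ has a unique minimizer $\gamma(z)\le c_0$, which is continuous in $z$. The sign of $D_z(c)$ is that of $c-\gamma(z)$, and $\rho_z''(\gamma(z))>0$.*

(iii) *Put $\rho_{z,N}(c)=\int_{-N}^N\ell(c+x)g_z(x)\,dx$. Then $\inf_c\rho_{z,N}(c)\to\rho_z(\gamma(z))$ as $N\to\infty$. For each $\Delta>0$ there is an $N$ such that $\rho_{z,N}(c)>\rho_z(\gamma(z))+1/N$ whenever $z\in K$ and $|c-\gamma(z)|\ge\Delta$.*

**Proof.** (i) For $a\ge1$ we have
$$e^t\bar G_a(t)=\frac1{\Gamma(a)}\int_0^\infty(t+s)^{a-1}e^{-s}\,ds .$$
Together with Lemma 6.1, this shows that $h_z(x)$ and $(\log h_z)'(x)$ are continuous in $(z,x)$, that $h_z(0)$ is bounded, and that
$$0\le(\log h_z)'\le a+b. \tag{6.1}$$
Let $c$ range over a compact interval with right end $c'<c_1$. For a sufficiently large $A$, the function $e^{\varepsilon|y-c|}(g_z+|g_z'|)(y-c)$ is bounded, uniformly in $z$ and $c$, by a multiple of
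$$\bar g(y)=(e^{(\alpha-\varepsilon)y}+e^{Ay})\exp(-e^{y-c'}).$$
By (L2), $\int\ell\,(\bar g+|\bar g'|)<\infty$. Since $\bar g$ vanishes at $\pm\infty$, Tonelli's theorem on each half-line gives $\int|\ell'|\bar g\le\int\ell\,|\bar g'|<\infty$. Part (i) now follows from Fubini's theorem and dominated convergence.

(ii) We have $r=\rho_{(0,\infty)}$, so $r'(c_0)=0$. By (6.1) and (2.1), $D_z(c_0)\ge0$. Also by (6.1),
$$\frac{D_z(c)}{g_z(-c)}\le\int\ell'(y)\exp\{(\alpha+a+b)y-e^{-c}(e^y-1)\}\,dy .$$
The right side does not depend on $z$ and tends to $-\infty$ as $c\to-\infty$. Hence $D_z$ has a zero $\gamma(z)$ in a fixed compact interval with right end $c_0$.

By Lemma 6.1, $g_z$ is strictly log-concave. So $g_z(y-c)/g_z(y-\gamma(z))$ is strictly increasing in $y$ for $c>\gamma(z)$ and strictly decreasing for $c<\gamma(z)$. By (2.1), $D_z(c)$, which may be infinite, has the sign of $c-\gamma(z)$. As in (2.4), $\rho_z(c)-\rho_z(\gamma(z))=\int_{\gamma(z)}^cD_z$, so $\gamma(z)$ is the unique minimizer. It is continuous by uniqueness and compactness. Finally, (2.1) with $q=-(\log g_z)'$ gives
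$$\rho_z''(\gamma(z))=-\int\ell'(\gamma(z)+x)\,g_z'(x)\,dx>0 .$$

(iii) Extend $\rho_z$ and $\rho_{z,N}$ to $c=\pm\infty$ by using the limits $\ell(\pm\infty)\in(0,\infty]$. If $\ell(\pm\infty)$ is finite, then $\rho_z(c)\to\rho_z(\pm\infty)$ by dominated convergence, with the bound $\ell(\pm\infty)+\ell(\gamma(z)+x)$. In all cases, therefore, $\rho_z(\pm\infty)>\rho_z(\gamma(z))$.

The functions $\rho_{z,N}(c)-\rho_z(\gamma(z))-1/N$ are lower semicontinuous on the compact set $K\times[-\infty,\infty]$. They increase to $\rho_z(c)-\rho_z(\gamma(z))$. This limit is nonnegative, and it is positive on the closed subset where $|c-\gamma(z)|\ge\Delta$. Both assertions follow by compactness. ∎

**Proof of Lemma 2.2.** By (3.1) and Lemma 6.2, the unique minimizer is $\varphi^*(w,u)=\gamma(z)+\log(1+w)$. It is continuous and satisfies (2.3). Let $w\le w'$ and $u\le u'$, with at least one inequality strict. By Lemma 6.1, the kernel of (2.2) at $(w,u)$ divided by the kernel at $(w',u')$ is strictly increasing in $y$. By (2.1),
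$$\int\ell'(\varphi^*(w',u')+y)f_\alpha(y)\bar G_a(we^y)G_b(ue^y)\,dy>0 .$$
The sign property in Lemma 6.2(ii) gives $\varphi^*(w',u')>\varphi^*(w,u)$. ∎

**Proof of Lemma 3.2.** Write $\gamma=\gamma(z)$ and $\tilde\rho(c)=\int\ell(c+x)g_z(x)M(x)\,dx$. By Lemma 6.2 and compactness, there are $\Delta\in(0,c_1-c_0)$ and $C_0>0$ such that $\rho_z''(c)\ge2C_0$ whenever $z\in K$ and $|c-\gamma|\le\Delta$. For such $c$, Lemma 6.2(i) gives
$$\tilde\rho(c)-\tilde\rho(\gamma)\ge C_0(c-\gamma)^2-C\eta|c-\gamma|\ge-\frac{C^2\eta^2}{4C_0}.$$

Now let $|c-\gamma|\ge\Delta$, and take $N$ from Lemma 6.2(iii). We have $\tilde\rho(\gamma)\le\rho_z(\gamma)+C\eta$, and $\rho_z(\gamma)$ is bounded on $K$. Hence there is an $\eta_0>0$, not depending on $z$, such that for $\eta\le\eta_0$,
$$\tilde\rho(c)\ge(1-\eta e^{\varepsilon N})\{\rho_z(\gamma)+1/N\}\ge\tilde\rho(\gamma).$$
For $\eta>\eta_0$ we have $\tilde\rho(\gamma)-\tilde\rho(c)\le\tilde\rho(\gamma)\le C(1+\eta)\le C'\eta^2$. ∎
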